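\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Worst-case complexity of maximum likelihood\\in the SIR model from early infections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the SIR model on a known graph, with infection times observed and recoveries hidden.
For every $d\geq4$, we show that it is NP-hard in the worst case to approximate the maximum likelihood estimate of the recovery rate within any factor, even on locally tree-like $d$-regular graphs.
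For maximum degree $3$ and observation windows of logarithmic length, the likelihood can be approximately maximized over a fixed rectangle of parameters in randomized polynomial time.
For $d\geq4$ and fixed rates, we also locate the window length at which approximating the likelihood becomes intractable, assuming $\mathrm{NP}\neq\mathrm{RP}$.
We find it exactly if each infection has at most two possible infectors, and to within a short interval in general.
\end{abstract}

\section{Introduction}

Early in an outbreak, health officials may know who was infected and when, yet not know who is still contagious.
They must nevertheless fit a model to these data, and the default method is maximum likelihood.
This paper asks when that method can be carried out for the network form of the Kermack--McKendrick model~\cite{KM}.

\begin{definition}[SIR model]
Let $G$ be a connected simple graph on $n$ vertices, and let $\lambda>0$ and $\mu\geq0$.
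At time $0$, a source $o$ is infected and all other vertices are susceptible.
Once infected, a vertex $u$ stays infectious for an independent period $D_u\sim\mathsf{Exp}(\mu)$, with $D_u=\infty$ if $\mu=0$, and then it recovers for good.
While infectious, it infects each susceptible neighbor at rate $\lambda$.
\end{definition}

We observe the infection times up to a \textbf{horizon} $t$.
Write $T(v)$ for the infection time of $v$, with $T(v)=\infty$ if $v$ is still susceptible at time $t$.
A vertex with $T(v)\leq t$ is a \textbf{case}, and its \textbf{suspects} are its neighbors $u$ with $T(u)<T(v)$.
We call $(G,t,T)$ a \textbf{record} if exactly one vertex $o$ has $T(o)=0$, every other case has a suspect, and adjacent cases have different times.
The \textbf{likelihood} $L(\lambda,\mu)$ is the density of the record given $o$.

\begin{problem}
\label{prob.main}
Given a record with rational times, approximate $L(\lambda,\mu)$ and its maximizer.
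\end{problem}

Clum and Mixon~\cite{CM} gave a fast estimator of $(\lambda,\mu)$ from such data.
It uses only the bridges of a ball around the source.
On locally tree-like regular graphs with $\lambda\geq6\mu>0$, provided the outbreak takes off, it is asymptotically within a factor of $8$ of the truth.
They name the maximum likelihood estimator as an alternative, and they ask whether it depends on the graph as transparently as theirs does.
The next example shows what enters when edges on cycles are no longer discarded.

\begin{example}
\label{ex.cycle}
Let $G$ be a $4$-cycle.
Suppose the neighbors $u$ and $w$ of the source are infected at time $s$, and the fourth vertex $v$ is infected at time $t=s+\tau$.
Put
\[
x:=e^{-(\lambda+\mu)\tau},
\qquad
y:=\frac{\mu}{\lambda+\mu}(1-x).
\]
Here $x$ is the probability that $u$ neither transmits to $v$ nor recovers within time $\tau$, and $y$ is the probability that it recovers within time $\tau$ without transmitting.
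At time $t$, the vertex $v$ is infected at rate $2\lambda$, $\lambda$ or $0$, according to how many of $u$ and $w$ are infectious.
Hence
\[
L(\lambda,\mu)=\lambda^3e^{-(2\lambda+\mu)s}\,\big(2\cdot x^2+1\cdot xy+1\cdot yx+0\cdot y^2\big).
\]
Either suspect may have recovered, but not both.
If many such pairs overlap, then the recovered suspects must form an independent set in the graph of pairs, and the likelihood is a weighted count of independent sets.
\hfill$\bigtriangleup$
\end{example}

We show that this effect limits how far one can go by replacing bridges with likelihood.
For every $d\geq4$, on the class of graphs treated in~\cite{CM}, it is NP-hard to decide whether the maximum likelihood estimate of $\mu$ is zero or is bounded away from zero.
So unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm comes within a factor of $8$, or any other factor, of this estimate on all records.
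The degree bound is sharp.
For maximum degree $3$, the likelihood counts matchings, and it can be approximately maximized over a fixed rectangle when $t=O(\log n)$.

We also determine how early the data must be for the likelihood to be tractable at fixed rates $\lambda,\mu>0$.
Put $\kappa:=\mu+(d-1)\lambda$.
For maximum degree $d\geq5$ and at most two suspects per case, the likelihood has an efficient approximation scheme when the horizon is below
\[
\frac{1}{\kappa}\log\Big(1+\frac{27\kappa}{\mu}\Big),
\]
and it has none above this value unless $\mathrm{NP}=\mathrm{RP}$.
For $d=4$, the constant $27$ becomes $32$.
With no bound on the number of suspects, we locate the transition to within $1.3/\kappa$.
Our lower bounds concern worst-case records, whereas the guarantee in~\cite{CM} concerns typical ones.

In practice, missing event times are usually imputed by Markov chain Monte Carlo~\cite{OR}; see~\cite{BAXV} for missing recoveries on networks.
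Explicit likelihoods are known when transmission times are independent across edges~\cite{GBS}, and for birth--death approximations observed through removals~\cite{BN}.
Hardness is known for computing infection probabilities~\cite{SD}, for forecasting~\cite{Ros}, and for reconstructing a cascade from pooled tests~\cite{MAV}.
In those problems the infections themselves are unknown.
We know of no earlier hardness result for Problem~\ref{prob.main}, where every infection time is given and only two scalars are sought.

Section~2 rewrites the likelihood as a partition function, treats degree $3$, and states our two main theorems.
These are proved in Sections~3 and~4.
The first proof draws on the theory of the hard-core model~\cite{Wei,LLY,SS}.
Section~5 lists some open problems.

\section{Likelihoods as partition functions}

Throughout, $G$ has maximum degree at most $d$, and we write
\[
k:=d-1,
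\qquad
\kappa:=\mu+k\lambda,
\qquad
z(s):=\frac{\mu}{\kappa}(e^{\kappa s}-1).
\]
Let $U$ be the set of cases, let $M:=|U|-1$, and let $P(v)$ be the set of suspects of $v$.
For cases $u$ and $v$ with $u\in P(v)$, let $X_{uv}$ be the indicator of $D_u\geq T(v)-T(u)$.
For $u\in U$, put
\[
t_u:=t-T(u),
\qquad
h_u(x):=\sum_{w\sim u:\ T(w)>T(u)}\min\{x,\ T(w)-T(u),\ t_u\}.
\]
Thus $h_u(D_u)$ is the total time for which $u$ exposes susceptible neighbors before the horizon.
Given the infectious periods, the density of the record is the product of the hazards at the infection times, multiplied by the exponential of minus the integrated total hazard.
Therefore
\begin{equation}
\label{eq.L}
L(\lambda,\mu)=\lambda^M\,\E\bigg[\prod_{u\in U}e^{-\lambda h_u(D_u)}\prod_{v\in U\setminus\{o\}}\ \sum_{u\in P(v)}X_{uv}\bigg].
\end{equation}
We always use this version of the density, which is continuous across ties between nonadjacent cases.
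For $0\leq a\leq t_u$, put
\begin{equation}
\label{eq.W}
W_u(a):=\E\big[e^{-\lambda h_u(D_u)};D_u\geq a\big]
=\int_a^{t_u}\mu e^{-\mu x-\lambda h_u(x)}\,dx+e^{-\mu t_u-\lambda h_u(t_u)}.
\end{equation}
Since $h_u$ is piecewise linear, these numbers can be computed to polynomially many significant bits, and we suppress rounding errors.
Expanding \eqref{eq.L} gives
\begin{equation}
\label{eq.trees}
L(\lambda,\mu)=\lambda^M\sum_{f}\prod_{u\in U}W_u(a_u(f)).
\end{equation}
Here $f$ ranges over the ways to choose a suspect $f(v)$ for each case $v\neq o$, and $a_u(f)$ is the largest value of $T(v)-T(u)$ with $f(v)=u$, or $0$ if there is none.
When the cases induce a tree, as in the analysis of~\cite{CM}, the sum has one term.
In general it has exponentially many, and the following abstraction is more useful.

\begin{definition}
A \textbf{$(k,z)$-system} $\cS$ consists of finitely many \textbf{sites} $u$ and \textbf{clauses} $v$.
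Each clause has a set $P_v$ of sites, an integer $c_v\geq0$, and a random value
\[
Y_v:=c_v+\sum_{u\in P_v}X_{uv}.
\]
Each site lies in at most $k$ clauses.
The random $0/1$ vectors $X_u:=(X_{uv})_{v}$ are independent with known laws.
Each $X_u$ is nonincreasing in a known order of its coordinates, and it equals the all-ones vector with probability at least $1/(1+z)$.
We put $Z(\cS):=\E\prod_vY_v$.
The \textbf{width} of $v$ is $c_v+|P_v|$, and $\cS$ is \textbf{feasible} if no clause has width $0$.
\end{definition}

Note that $Z(\cS)>0$ if $\cS$ is feasible, and $Z(\cS)=0$ otherwise.

\begin{lemma}
\label{lem.system}
$L(\lambda,\mu)$ is a linear combination, with efficiently computable nonnegative coefficients, of at most $d+1$ numbers $Z(\cS)$.
Each $\cS$ is a $(k,z(t))$-system with one clause for each case $v\neq o$, and this clause has width at most $|P(v)|$.
\end{lemma}

\begin{proof}
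Reweight the law of each $D_u$ by $e^{-\lambda h_u(D_u)}/W_u(0)$.
The periods remain independent, now with $\Prob\{D_u\geq a\}=W_u(a)/W_u(0)$, and \eqref{eq.L} becomes $\lambda^M\prod_uW_u(0)\cdot\E\prod_v\sum_uX_{uv}$.
Each $X_u$ is nonincreasing when its coordinates are ordered by $T(v)$.
Condition on $X_o$, which takes at most $d+1$ values, and absorb its coordinates into the constants $c_v$.
The sites are the cases $u\neq o$.
Each has a suspect, so it has at most $k$ later neighbors, and $h_u$ is $k$-Lipschitz.
Hence
\[
\frac{W_u(0)}{W_u(t_u)}
=1+\int_0^{t_u}\mu e^{\mu(t_u-x)+\lambda(h_u(t_u)-h_u(x))}\,dx
\leq1+z(t_u)\leq 1+z(t).
\]
Finally, $X_u$ is the all-ones vector whenever $D_u\geq t_u$.
\end{proof}

This is already enough to handle degree $3$.

\begin{theorem}
\label{thm.cubic}
There is a randomized algorithm that takes a record on a graph of maximum degree at most $3$, together with $K\geq1$ and $\epsilon\in(0,1)$, and does either of the following with probability at least $3/4$:
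\begin{itemize}
\item[(a)] evaluates $L$ within a factor $e^{\epsilon}$ at a given rational point of $[1/K,K]\times[0,K]$;
\item[(b)] finds a point of this rectangle where $L$ is within a factor $e^\epsilon$ of its maximum over the rectangle.
\end{itemize}
Its running time is polynomial in the input length, $K$, $e^{Kt}$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
For (a), Lemma~\ref{lem.system} lets us consider a feasible $(2,z)$-system with $z\leq e^{3Kt}$.
Form a multigraph whose vertices are the clauses, with one edge $vv'$ for each site that lies in two clauses $v$ and $v'$.
Write $Y_v=\E Y_v+\sum_u(X_{uv}-\E X_{uv})$ and expand $\prod_vY_v$.
By independence, a term has mean zero unless every site that appears in it appears twice.
Therefore
\[
Z(\cS)=\prod_v\E Y_v\cdot\sum_{\text{matchings }\mathcal{M}}\ \prod_{u=vv'\in\mathcal{M}}\frac{\operatorname{Cov}(X_{uv},X_{uv'})}{\E Y_v\cdot\E Y_{v'}}.
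\]
Indicators of nested events have nonnegative covariance, and $\E Y_v\geq1/(1+z)$.
So the edge weights lie in $[0,(1+z)^2]$, and parallel edges can be merged by adding their weights.
Jerrum and Sinclair~\cite{JS} approximate the total weight of the matchings of a nonnegatively weighted graph within a factor $e^\epsilon$, in randomized time polynomial in the input length, the largest weight and $1/\epsilon$.
This proves (a).

For (b), formula \eqref{eq.W} gives $W_u(a)\geq e^{-4Kt}$, $|\partial_\lambda W_u(a)|\leq3t$ and $|\partial_\mu W_u(a)|\leq2t$ on the rectangle.
By \eqref{eq.trees}, both partial derivatives of $\log L$ are at most $n(K+3te^{4Kt})$ in absolute value.
Some point of a polynomial-size grid therefore maximizes $\log L$ to within $\epsilon/3$.
Apply (a) with accuracy $\epsilon/3$ at each grid point, taking medians of repeated runs, and return the best point.
\end{proof}

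For larger degrees we use a recursion in the style of Weitz~\cite{Wei}, organized by clauses as in Liu and Lu~\cite{LL}.
Given a feasible system $\cS$, a clause $v$ and a site $u\in P_v$, put
\[
m(\cS,v,u):=\frac{\E\big[X_{uv}\prod_{v'\neq v}Y_{v'}\big]}{\E\big[\prod_{v'\neq v}Y_{v'}\big]}.
\]
If $\cS-v$ denotes $\cS$ with the clause $v$ deleted, then
\begin{equation}
\label{eq.peel}
Z(\cS)=Z(\cS-v)\cdot\Big(c_v+\sum_{u\in P_v}m(\cS,v,u)\Big).
\end{equation}
List the other clauses containing $u$ as $v_1,\ldots,v_\ell$, so that $X_{uv_1}\geq\cdots\geq X_{uv_\ell}$, and put $J:=\sum_iX_{uv_i}$.
Note that $\ell\leq k-1$.
For $0\leq j\leq\ell$, obtain $\cS_j$ from $\cS-v$ by removing the site $u$ and replacing each $X_{uv_i}$ by the constant $1_{\{i\leq j\}}$.
This is again a $(k,z)$-system, and no width has increased.
The system $\cS_\ell$ is feasible, and $\cS_i$ is feasible whenever $\cS_{i-1}$ is.

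\begin{lemma}
\label{lem.recursion}
For $1\leq i\leq\ell$, put $s_i:=0$ if $\cS_{i-1}$ is infeasible, and otherwise put
\begin{equation}
\label{eq.s}
s_i:=c_{v_i}+\sum_{w\in P_{v_i}\setminus\{u\}}m(\cS_i,v_i,w),
\end{equation}
where $c_{v_i}$ and $P_{v_i}$ refer to $\cS$.
Then, with $y_i:=s_i/(1+s_i)$,
\begin{equation}
\label{eq.m}
m(\cS,v,u)=\frac{\E\big[X_{uv}\prod_{i>J}y_i\big]}{\E\big[\prod_{i>J}y_i\big]}.
\end{equation}
\end{lemma}

\begin{proof}
We claim that $Z(\cS_{i-1})=y_iZ(\cS_i)$.
Both sides vanish if $\cS_{i-1}$ is infeasible.
Otherwise, since the two systems differ only in the constant of $v_i$, identity \eqref{eq.peel} gives $Z(\cS_{i-1})=s_iZ(\cS_i-v_i)$ and $Z(\cS_i)=(1+s_i)Z(\cS_i-v_i)$.
The claim follows.
Since $X_{uv_i}=1_{\{i\leq J\}}$, the conditional expectation of $\prod_{v'\neq v}Y_{v'}$ given $X_u$ is $Z(\cS_J)=Z(\cS_\ell)\prod_{i>J}y_i$.
This gives \eqref{eq.m}.
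\end{proof}

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Feasible system $\cS$, clause $v$, site $u\in P_v$, depth $R\geq0$}
\KwResult{Estimate of $m(\cS,v,u)$}
If $R=0$, output $1$ and stop.\\
Estimate each $m(\cS_i,v_i,w)$ that appears in Lemma~\ref{lem.recursion} by a call with depth $R-1$.\\
Substitute these estimates into \eqref{eq.s}, and output the right-hand side of \eqref{eq.m}.
\caption{Truncated recursion for hidden recoveries\label{alg.rec}}
\end{algorithm}

Truncating this recursion gives Algorithm~\ref{alg.rec}.
Recall that an \textbf{FPTAS} approximates a quantity within a factor $e^\epsilon$ in time polynomial in the input length and $1/\epsilon$, and that an \textbf{FPRAS} is a randomized algorithm that does so with probability at least $3/4$.
As in~\cite{CM}, a graph is \textbf{$(r,\eta)$-locally tree-like} if the ball of radius $r$ induces a tree around all but at most a fraction $\eta$ of its vertices.
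Call a record \textbf{restricted} if every case has at most two suspects and $G$ is $d$-regular and $(c\log_{d-1}n,n^{-1/5})$-locally tree-like.
Here $c=c(d)>0$ is fixed in the proof of Lemma~\ref{lem.embed}.

\begin{theorem}[Threshold for the likelihood]
\label{thm.threshold}
Fix $d\geq4$ and rational $\lambda,\mu,t>0$, and put
\[
z_0:=\Big(\frac{d-1}{d-3}\Big)^{d-1},
\qquad
z_1:=\begin{cases}32&\text{if }d=4,\\27&\text{if }d\geq5.\end{cases}
\]
Consider records with horizon $t$ on graphs of maximum degree at most $d$.
\begin{itemize}
\item[(a)] If $z(t)<z_0$, then $L(\lambda,\mu)$ has an FPTAS.
\item[(b)] If $z(t)<z_1$, then $L(\lambda,\mu)$ has an FPTAS on records with at most two suspects per case.
\item[(c)] If $z(t)>z_1$, then $L(\lambda,\mu)$ has no FPRAS, even on restricted records, unless $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{theorem}

The equation $z(t)=z_i$ has solution $t=\kappa^{-1}\log(1+z_i\kappa/\mu)$.
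We have $z_0=27$ for $d=4$, and $z_0>e^2$ for every $d$.
So the horizons not covered by (a) and (c) form an interval of length at most $\kappa^{-1}\log(z_1/z_0)<1.3/\kappa$.

A function can be hard to evaluate and still have a maximizer that is easy to locate.
The next result rules this out.
Call $(\lambda,\mu)$ a \textbf{near-maximizer} if $L(\lambda,\mu)$ is at least half of the supremum of $L$ over $(0,\infty)\times[0,\infty)$.

\begin{theorem}[Hardness of maximum likelihood]
\label{thm.mle}
For every $d\geq4$ and rational $t>0$, there is a constant $K$ such that it is NP-hard to distinguish the following two kinds of restricted records with horizon $t$.
In both, $L$ attains its supremum.
\begin{itemize}
\item[(a)] Every maximizer has $\mu=0$, and every near-maximizer lies in $[1/K,K]\times[0,K/M]$.
\item[(b)] Every near-maximizer lies in $[1/K,K]\times[1/K,K]$.
\end{itemize}
\end{theorem}

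Thus, unless $\mathrm{P}=\mathrm{NP}$, the maximum likelihood estimates of $\mu$ and of $\mu/\lambda$ cannot be approximated in polynomial time within any factor, even one that grows with $n$.
For $d=3$, Theorem~\ref{thm.cubic} distinguishes (a) from (b) in randomized polynomial time once $M>K^2$.

\section{Proof of Theorem~\ref{thm.threshold}}

We start with (a) and (b).
The constants $z_0$ and $z_1$ come from two elementary inequalities.

\begin{lemma}
\label{lem.amgm}
If $0\leq r\leq d-2$ and $y_1,\ldots,y_r,a_1,\ldots,a_r\in[0,1]$, then
\[
\Big(\sum_i(1-y_i)-1\Big)\prod_iy_i\leq\frac1{z_0},
\qquad
\Big(\Big(\sum_ia_i\Big)^2-1\Big)\prod_i\frac{1-a_i^2}{2}\leq\frac{2}{z_1}.
\]
\end{lemma}

\begin{proof}
In each inequality we may assume that the first factor is positive, so $r\geq2$.
The first expression is a product of $r+1$ nonnegative numbers with sum $r-1$.
By the AM--GM inequality it is at most $(1-\frac{2}{r+1})^{r+1}$, which increases with $r$ and equals $1/z_0$ at $r=d-2$.

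For the second, Cauchy--Schwarz gives $(\sum_ia_i)^2-1\leq r(\sum_ia_i^2-1/r)$.
The $r+1$ numbers $\sum_ia_i^2-1/r,\ 1-a_1^2,\ \ldots,\ 1-a_r^2$ have mean $1-1/r$, so the expression is at most $r2^{-r}(1-1/r)^{r+1}$.
This equals $2/32$ for $r=2$ and $2/27$ for $r=3$.
It equals $243/4096$ for $r=4$ and is at most $5/(32e)$ for $r\geq5$, and both of these are below $2/27$.
\end{proof}

Next we show that the recursion contracts.
In part (b) we use the potential of Li, Lu and Yin~\cite{LLY} for two-spin systems, and $z_1$ is their uniqueness threshold for the pair weights $2,1,1,0$ of Example~\ref{ex.cycle}.
Our sites have up to $d$ states, so their theorem does not apply directly.

\begin{lemma}
\label{lem.contract}
View \eqref{eq.s} and \eqref{eq.m} as a map from the inputs $m(\cS_i,v_i,w)$, each ranging over $\mathcal{I}:=[1/(1+z),1]$, to an output $m$.
Then $m\in\mathcal{I}$.
Moreover, the map is Lipschitz in the maximum norm, with a constant less than $1$ that depends only on $d$ and $z$, in each of the following settings:
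\begin{itemize}
\item[(a)] $z<z_0$, and inputs and output are measured in the coordinate $\log m$;
\item[(b)] $z<z_1$, all widths are at most $2$, and inputs and output are measured in the coordinate $\phi\geq0$ defined by $m=\sech\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $X:=X_{uv}$ and $\mathcal{N}:=\E\prod_{i>J}y_i\leq1$.
Let $\pi$ be the law of $X_u$ reweighted by $\prod_{i>J}y_i/\mathcal{N}$, so that $m=\pi\{X=1\}$.
Let $\mathcal{E}$ be the event that $X_u$ is the all-ones vector.
The product is empty on $\mathcal{E}$, so
\[
m\geq\pi(\mathcal{E})=\Prob(\mathcal{E})/\mathcal{N}\geq1/(1+z).
\]
Suppose $C\geq0$ and $g(j)\prod_{i>j}y_i\leq C$ for all $j$.
Since $\Prob\{X=0\}\leq\Prob(\mathcal{E}^c)\leq z\Prob(\mathcal{E})$, we get
\begin{equation}
\label{eq.key}
\E_\pi[g(J);X=0]\leq C\,\Prob\{X=0\}/\mathcal{N}\leq Czm.
\end{equation}
For each $i$ with $s_i>0$, differentiating \eqref{eq.m} gives
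\[
\frac{\partial\log m}{\partial\log s_i}=(1-y_i)\big(\pi\{J<i\mid X=1\}-\pi\{J<i\}\big).
\]
The events $\{J\geq i\}$ and $\{X=1\}$ are nested, so this derivative is at most $0$.
Also, $\pi\{J<i\mid X=1\}\geq\pi\{J<i,X=1\}$.
Hence
\begin{equation}
\label{eq.derivative}
\Big|\frac{\partial\log m}{\partial\log s_i}\Big|\leq(1-y_i)\,\pi\{J<i,X=0\}.
\end{equation}
By the mean value theorem, it suffices to bound the sum $\Sigma$ of the absolute partial derivatives in the stated coordinates.

For (a), put $\rho:=z/z_0$.
The derivatives of $\log s_i$ with respect to the logarithms of its inputs are nonnegative and sum to at most $1$.
Apply \eqref{eq.derivative}, and then apply \eqref{eq.key} and Lemma~\ref{lem.amgm} with $g(j)=\sum_{i>j}(1-y_i)-1$:
\[
\Sigma\leq\E_\pi\Big[\sum_{i>J}(1-y_i);X=0\Big]\leq(1-m)+\rho m\leq1-\frac{1-\rho}{1+z}.
\]

For (b), put $\rho:=z/z_1$.
Now each $s_i$ is either a constant in $\{0,1\}$ or a single input.
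The support of $\pi$ does not depend on the inputs, so either $m$ is identically $1$, and we are done, or $m<1$ throughout.
Put
\[
a_i:=(1-y_i)\sqrt{1-s_i^2}=\sqrt{\frac{1-s_i}{1+s_i}},
\qquad\text{so that}\qquad
y_i=\frac{1-a_i^2}{2}.
\]
Since $|\frac{d}{d\phi}\log\sech\phi|=(1-\sech^2\phi)^{1/2}$, inequality \eqref{eq.derivative} and Cauchy--Schwarz give
\[
\Sigma^2\leq\frac{\E_\pi[\sum_{i>J}a_i;X=0]^2}{1-m^2}
\leq\frac{\E_\pi[(\sum_{i>J}a_i)^2;X=0]}{1+m}.
\]
Applying \eqref{eq.key} and Lemma~\ref{lem.amgm} with $g(j)=(\sum_{i>j}a_i)^2-1$, we conclude that
\[
\Sigma^2\leq\frac{1-m+2\rho m}{1+m}\leq1-(1-\rho)m\leq1-\frac{1-\rho}{1+z}.
\qedhere
\]
\end{proof}

By induction, the true values $m(\cS,v,u)$ and the outputs of Algorithm~\ref{alg.rec} all lie in $\mathcal{I}$, which is bounded in both coordinates.
An error in $\phi$ bounds the corresponding error in $\log m$.
By Lemma~\ref{lem.contract}, a depth $R=O(\log(n/\epsilon))$ therefore gives each $m(\cS,v,u)$ within a factor $e^{\epsilon/n}$.
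Each call makes fewer than $d^2$ further calls, so this takes polynomial time.
Deleting the clauses one at a time with \eqref{eq.peel} gives $Z(\cS)$ within a factor $e^\epsilon$.
Together with Lemma~\ref{lem.system}, this proves (a) and (b).

For (c), we need to place many copies of Example~\ref{ex.cycle} in one outbreak with one source.
We state the construction in a form that also serves in the next section.

\begin{lemma}
\label{lem.embed}
Fix $d\geq4$, a rational $t>0$, and a finite set $\mathcal{T}$ of rationals in $(0,t)$.
Suppose we are given $N$ \textbf{terminals} $u$, each with a \textbf{delay} $\tau_u\in\mathcal{T}$.
Suppose we are also given a family $\mathcal{C}$ of sets of one or two terminals, with each terminal in at most $k$ of the sets.
For large $N$, one can construct in polynomial time a restricted record with horizon $t$ such that, for all $\lambda$ and $\mu$,
\begin{equation}
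\label{eq.embed}
L(\lambda,\mu)=\lambda^M\exp\Big(-\lambda\delta-\kappa B-\kappa\sum_u\tau_u\Big)\sum_{A}\ \prod_{u\in A}z(\tau_u)\prod_{C\in\mathcal{C}}|C\setminus A|,
\end{equation}
where $A$ ranges over all sets of terminals.
The construction also outputs the numbers
\[
\delta=N^{-2},
\qquad
0\leq B=O(\log N),
\qquad
M=\tfrac{k}{k-1}N+|\mathcal{C}|+O(\log N),
\]
which do not depend on $\lambda$ or $\mu$.
\end{lemma}

\begin{proof}
We first build a tree of cases in which the root $o$ has $d$ children and every other internal vertex has $k$ children.
All children of an internal vertex $x$ are infected at a common time $T(x)+\omega_x$, and we call $\omega_x$ the wait of $x$.

For each $\tau\in\mathcal{T}$, round the number of terminals with delay $\tau$ up to a multiple of $k$.
Using base $k$, write the result as a sum of $O(\log N)$ powers $k^j$ with $j\geq1$.
Start with a balanced tree, with all waits equal to $\delta$, that has $O(\log N)$ leaves and at least one leaf for each of these powers.
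Below the leaf assigned to a power $k^j$, grow a complete $k$-ary tree of depth $j$.
Its waits all equal $\delta$, except for the wait at its top, which is chosen so that its leaves are infected at time $t-\tau$.
This wait is positive for large $N$.
Identify the terminals with leaves that have the correct times.
Give every remaining leaf of the whole tree $k$ children infected at time $t$.

The finished tree has $N+O(\log N)$ leaves, and hence $\frac{k}{k-1}N+O(\log N)$ vertices.
All but $O(\log N)$ of its waits equal $\delta$, so the sum $B$ of all waits is $O(\log N)$.
For each $C\in\mathcal{C}$, add a case infected at time $t$ and join it to the terminals in $C$.
Call the resulting graph $G_0$.
It has maximum degree $d$, and each case has at most two suspects.

Let $G$ be any connected $d$-regular graph that contains $G_0$ as an induced subgraph, and put $T=\infty$ outside $G_0$.
We evaluate \eqref{eq.L}.
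An internal vertex $x$ is the only suspect of its children, which forces $D_x\geq\omega_x$.
It therefore contributes $e^{-\kappa\omega_x}$, with an extra factor $e^{-\lambda\delta}$ if $x=o$.
A case infected at time $t$ exposes nobody.
A terminal $u$ has $h_u(x)=k\min\{x,\tau_u\}$, so
\[
\E[e^{-\lambda h_u(D_u)};D_u\geq\tau_u]=e^{-\kappa\tau_u},
\qquad
\E[e^{-\lambda h_u(D_u)};D_u<\tau_u]=e^{-\kappa\tau_u}z(\tau_u).
\]
If $A$ is the set of terminals with $D_u<\tau_u$, then the case attached to $C$ has $|C\setminus A|$ infectious suspects.
Summing over $A$ gives \eqref{eq.embed}.

It remains to choose $G$.
Let $n_0:=|V(G_0)|$.
Following Margulis~\cite{Mar}, fix free generators $g_1,\ldots,g_d$ of a free subgroup of $\mathrm{SL}_2(\mathbb{Z})$.
For a prime $p$, take two copies of $\mathrm{SL}_2(\mathbb{F}_p)$, and join each $x$ in the first copy to $xg_1,\ldots,xg_d$ in the second.
A cycle yields a reduced word of the same length whose value is an integer matrix that is congruent, but not equal, to the identity.
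This matrix has an entry of size at least $p-1$, so the girth is at least a constant times $\log p$.
A connected component $\Gamma$ thus has between a fixed positive power of $p$ and $2p^3$ vertices.
Choose $p$ of size polynomial in $n_0$ so that $|\Gamma|\geq n_0^2$.

Now take $G_0$ and a disjoint copy of it, in which $x'$ denotes the twin of $x$.
For each $x\in V(G_0)$, do the following $d-\deg_{G_0}(x)$ times: take a new copy of $\Gamma$, delete an edge $ab$ from it, and add the edges $xa$ and $x'b$.
The resulting graph $G$ is $d$-regular.
It is connected, since a regular bipartite graph of degree at least $2$ has no bridge.
It has $n\leq|\Gamma|^2$ vertices when $N$ is large.
Put $r:=c\log_{d-1}n$, where $c=c(d)\leq1/4$ is small enough that $\Gamma$ has girth greater than $2r+1$.
A vertex in a copy of $\Gamma$ at distance more than $r$ from the deleted edge has an $r$-ball that induces a tree.
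The other vertices make up a fraction $O((n_0+n^c)/|\Gamma|)=O(n^{-1/4})$ of $G$, so the record is restricted for large $N$.
\end{proof}

We now prove (c).
For a graph $H$, put $Z_H(x):=\sum_Ax^{|A|}$, where $A$ ranges over the independent sets of $H$.
Sly and Sun~\cite[Theorem~1]{SS}, and independently Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV}, proved the following.
For fixed $\Delta\geq3$ and $x>x_c(\Delta):=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, there is no FPRAS for $Z_H(x)$ on $\Delta$-regular graphs unless $\mathrm{NP}=\mathrm{RP}$.

Take $\Delta=3$ if $d=4$, and $\Delta=4$ if $d\geq5$.
Then $\Delta\leq k$ and $2^\Delta x_c(\Delta)=z_1$.
Fix a rational $\tau\in(0,t)$ with $z(\tau)>z_1$.
Given a large $\Delta$-regular graph $H$, apply Lemma~\ref{lem.embed} with terminals $V(H)$, all of delay $\tau$, and with $\mathcal{C}=E(H)$.
The product $\prod_C|C\setminus A|$ equals $2^{|E(H)|-\Delta|A|}$ if $A$ is independent, and it vanishes otherwise.
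So $L(\lambda,\mu)$ is an explicit positive multiple of $Z_H(z(\tau)/2^\Delta)$.
Since $z(\tau)/2^\Delta>x_c(\Delta)$, this proves (c).
\hfill$\square$

\section{Proof of Theorem~\ref{thm.mle}}

We build a record whose likelihood has two competing modes, one with $\mu=0$ and one with $\mu>0$.
Most of the record consists of copies of a small gadget that balances the two modes.
The rest encodes a graph $H$, whose independence number decides which mode is higher.

Let $\alpha(H)$ be the size of a largest independent set of $H$ divided by $n_H:=|V(H)|$.
By Berman and Karpinski~\cite{BK}, there are constants $0<\alpha_0<\alpha_1$ for which it is NP-hard to distinguish $\alpha(H)\leq\alpha_0$ from $\alpha(H)\geq\alpha_1$ among graphs of maximum degree $3$.
We reduce from this problem.
Multiplying all times by $s$ replaces $L(\lambda,\mu)$ by $s^{-M}L(s\lambda,s\mu)$, so it suffices to treat one rational horizon.

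We use the coordinates $\kappa\in(0,\infty)$ and $\theta:=\mu/\kappa\in[0,1)$, in which $\lambda=\kappa(1-\theta)/k$ and $z(s)=\theta(e^{\kappa s}-1)$.
The record depends on three constants, to be chosen in this order: a large integer $\tau$, a much larger integer $q$, and a rational $b\in[2,4]$.
We then assume that $n_H$ is large in terms of all three.
Put
\[
\eta:=\tau/q\leq\tfrac12,
\qquad
\sigma:=(b-1-\eta)/3\in(0,1),
\qquad
N:=qn_H,
\qquad
t:=\tau+1.
\]
Apply Lemma~\ref{lem.embed} to the following $n_H+4N$ terminals.
Each vertex of $H$ is a terminal with delay $\tau$, and each edge of $H$ belongs to $\mathcal{C}$.
In addition there are $N$ disjoint gadgets.
A gadget consists of a terminal $u$ with delay $1$ and terminals $w_1,w_2,w_3$ with delay $\sigma$, and it adds the six sets $\{w_i\}$ and $\{u,w_i\}$ to $\mathcal{C}$.

The sum in \eqref{eq.embed} factors.
Each gadget contributes $8+z(1)$, and $H$ contributes $2^{|E(H)|}Q(z(\tau))$, where
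\[
Q(x):=\sum_{A\text{ independent in }H}\ \prod_{u\in A}2^{-\deg_H(u)}x.
\]
The delays sum to $bN$.
The number of cases satisfies $|M-\nu N|\leq4n_H$, where
\[
\nu:=6+\frac{4k}{k-1}\in(10,12].
\]
Up to an additive term that does not depend on $(\kappa,\theta)$, the function $\frac1N\log L$ therefore equals
\begin{equation}
\label{eq.F}
F(\kappa,\theta):=f_b(\kappa,\theta)+\frac1N\log Q\big(\theta(e^{\kappa\tau}-1)\big)+\xi(\kappa,\theta),
\end{equation}
where
\begin{align*}
f_b(\kappa,\theta)&:=\nu\log\big(\kappa(1-\theta)\big)-b\kappa+\log\Big(1+\frac{\theta(e^\kappa-1)}{8}\Big),\\
\xi(\kappa,\theta)&:=\Big(\frac MN-\nu\Big)\log\big(\kappa(1-\theta)\big)-\frac{\lambda\delta+\kappa B}{N}.
\end{align*}
Subsets of independent sets are independent, so $Q'(x)\leq n_HQ(x)$ for $x\geq0$.
Also, $1\leq Q(x)\leq(1+x)^{n_H}$.
It follows that
\begin{equation}
\label{eq.Q}
0\leq\frac1N\log Q(z(\tau))\leq\eta\kappa,
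\qquad
\frac{\partial}{\partial\theta}\,\frac1N\log Q(z(\tau))\leq\frac{e^{\kappa\tau}}{q}.
\end{equation}

We first confine the near-maximizers to a compact set.
For $q\geq4$ we have $M/N\in[9,13]$.
The last term of $f_b$ is at most $\kappa$, and $b-1-\eta\geq1/2$.
Hence \eqref{eq.Q} gives
\[
F(\kappa,\theta)\leq\frac MN\log\big(\kappa(1-\theta)\big)-\frac\kappa2,
\]
whereas $F(1,0)\geq-5$.
So $F$ attains its supremum, and all near-maximizers lie in a compact rectangle
\[
\Omega=[\kappa_-,\kappa_+]\times[0,\theta_+]\subseteq(0,\infty)\times[0,1)
\]
that does not depend on $\tau$, $q$, $b$ or $H$.
Enlarge $\Omega$ so that it contains $[2,6]\times[0,\frac12]$.

For $b\in[2,4]$, the function $f_b(\cdot,0)$ has the unique maximizer $\nu/b\in[2,6]$.
Let $\psi_0(b)$ denote its maximum value.
Given $\theta_0\in(0,\frac12)$, put $\Omega_1:=\Omega\cap\{\theta\geq\theta_0\}$, and let $\psi_1(b):=\max_{\Omega_1}f_b$ for every real $b$.
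The next lemma produces the two modes.

\begin{lemma}
\label{lem.modes}
There are constants $b_1\in(2,4)$, $\theta_0\in(0,\frac12)$, and $\kappa_1,c_0>0$, depending only on $d$, such that
\[
\psi_1(b_1)>\psi_0(b_1),
\qquad
\psi_1(4)<\psi_0(4),
\]
and such that the following hold for all $b\in[b_1,4]$ and $(\kappa,\theta)\in\Omega$ with $\theta\leq\theta_0$:
\begin{itemize}
\item[(a)] if $\kappa\leq\kappa_1$, then $\partial_\theta f_b(\kappa,\theta)\leq-c_0$;
\item[(b)] if $\kappa\geq\kappa_1$, then $f_b(\kappa,\theta)\leq\psi_0(b)-c_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\kappa_*:=\log(1+8\nu)\in(4,5)$ and $b_*:=\nu/\kappa_*\in(2,3)$.
The gradient of $f_{b_*}$ vanishes at $(\kappa_*,0)$, where its value is $\psi_0(b_*)$ and its Hessian is
\[
\begin{pmatrix}-\nu/\kappa_*^2&\nu+\frac18\\[2pt] \nu+\frac18&-\nu-\nu^2\end{pmatrix}.
\]
The determinant is less than $\nu^2(\frac{13}{16}-1)<0$, so the Hessian is positive in some direction.
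This direction has a nonzero $\theta$-component, which we may take to be positive.
Hence some $(\kappa',\theta')\in\Omega$ with $\theta'>0$ satisfies $f_{b_*}(\kappa',\theta')>\psi_0(b_*)$.
By continuity, $f_{b_1}(\kappa',\theta')>\psi_0(b_1)$ for some $b_1\in(b_*,4)$.
Then $\psi_1(b_1)>\psi_0(b_1)$ as long as $\theta_0\leq\theta'$.

Next, for every $b$ we have
\begin{equation}
\label{eq.partials}
\partial_\theta f_b\leq-\frac{\nu}{1-\theta}+\frac{e^\kappa-1}{8},
\qquad
\partial_\kappa f_b\leq\frac\nu\kappa-b+1.
\end{equation}
Choose $\kappa_1\in(\nu/b_1,\kappa_*)$.
Since $(e^{\kappa_1}-1)/8<\nu$, the first bound gives (a) for small $c_0$.
Since $\nu/b<\kappa_1$ for $b\geq b_1$, the continuous function $\psi_0(b)-f_b(\kappa,\theta)$ is positive on the compact set where $b\in[b_1,4]$, $\kappa\in[\kappa_1,\kappa_+]$ and $\theta=0$.
This gives (b) for small $c_0$ and $\theta_0$.

Finally, take $b=4$, $\theta>0$ and any $\kappa$, and put $\bar\kappa:=\min\{\kappa,\kappa_*\}$.
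The second bound in \eqref{eq.partials} gives $f_4(\kappa,\theta)\leq f_4(\bar\kappa,\theta)$, and the first gives $f_4(\bar\kappa,\theta)<f_4(\bar\kappa,0)\leq\psi_0(4)$.
Since $\Omega_1$ is compact, $\psi_1(4)<\psi_0(4)$.
\end{proof}

Let $F_0$ be the maximum of $F$ over $\Omega\cap\{\theta=0\}$, and let $F_1$ be its maximum over $\Omega_1$.
Write $\alpha:=\alpha(H)$.
In the next three estimates, the implied constants depend only on $d$.
Once $n_H$ is large, $\xi$ and $\partial_\theta\xi$ are $O(1/q)$ on $\Omega$.
On $\Omega_1$ we have $\theta_0(1-e^{-\kappa_-})e^{\kappa\tau}\leq z(\tau)\leq e^{\kappa\tau}$, and
\[
(z(\tau)/8)^{\alpha n_H}\leq Q(z(\tau))\leq2^{n_H}e^{\kappa\tau\alpha n_H}.
\]
Thus $\frac1N\log Q(z(\tau))=\eta\alpha\kappa+O(1/q)$ on $\Omega_1$, and \eqref{eq.F} gives $F=f_{b-\eta\alpha}+O(1/q)$ there.
Since $Q(0)=1$, we obtain a constant $C=C(d)$ with
\begin{equation}
\label{eq.modes}
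|F_0-\psi_0(b)|\leq C/q,
\qquad
|F_1-\psi_1(b-\eta\alpha)|\leq C/q.
\end{equation}

We now choose the constants.
Take $\tau$ with $\kappa_-\tau(\alpha_1-\alpha_0)/2\geq2C+2$, and put $\bar\alpha:=(\alpha_0+\alpha_1)/2$.
For large $q$, Lemma~\ref{lem.modes} shows that the continuous function $b\mapsto\psi_1(b-\eta\bar\alpha)-\psi_0(b)$ changes sign on $[b_1,4]$.
So there is a rational $b\in[b_1,4]$ with
\begin{equation}
\label{eq.tie}
|\psi_1(b-\eta\bar\alpha)-\psi_0(b)|\leq1/q.
\end{equation}
We also take $q$ large enough that, for every $b\in[b_1,4]$,
\begin{equation}
\label{eq.strip}
F(\kappa,\theta)\leq F_0-c_0\theta/2
\qquad\text{on }\Omega\cap\{\theta\leq\theta_0\}.
\end{equation}
To see that this is possible, first suppose $\kappa\leq\kappa_1$.
Then Lemma~\ref{lem.modes}(a) and \eqref{eq.Q} give $\partial_\theta F\leq-c_0+e^{\kappa_+\tau}/q+O(1/q)\leq-c_0/2$.
If instead $\kappa\geq\kappa_1$, then Lemma~\ref{lem.modes}(b), \eqref{eq.Q} and \eqref{eq.modes} give $F\leq F_0-c_0+\eta\kappa_++O(1/q)\leq F_0-c_0/2$.
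The constants $\tau$, $q$ and $b$ depend only on $d$, so the record is computed from $H$ in polynomial time.

Since $\kappa\geq\kappa_-$ on $\Omega_1$, we have $\psi_1(b'-x)\geq\psi_1(b')+\kappa_-x$ for all real $b'$ and all $x\geq0$.
Combining this with \eqref{eq.modes}, \eqref{eq.tie} and the choice of $\tau$ gives
\[
\alpha\leq\alpha_0\ \Longrightarrow\ F_1\leq F_0-1/q,
\qquad
\alpha\geq\alpha_1\ \Longrightarrow\ F_1\geq F_0+1/q.
\]
At a near-maximizer, $F$ is within $(\log2)/N<1/q$ of its maximum.
If $\alpha\leq\alpha_0$, then no near-maximizer lies in $\Omega_1$.
By \eqref{eq.strip}, every maximizer then has $\theta=0$, and every near-maximizer has $\theta\leq2\log2/(c_0N)=O(1/M)$.
If $\alpha\geq\alpha_1$, then \eqref{eq.strip} shows that every near-maximizer lies in $\Omega_1$.
In the coordinates $\lambda=\kappa(1-\theta)/k$ and $\mu=\kappa\theta$, these are alternatives (a) and (b) of the theorem for a suitable $K$.
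\hfill$\square$

\section{Discussion}

Hidden recoveries turn the SIR likelihood into a count of matchings in degree $3$, and they let it encode independent sets from degree $4$ on.
Several questions remain.

First, we have not determined the complexity for $z_0\leq z(t)\leq z_1$ when cases may have many suspects.
We expect $z_1$ to be the true threshold, but our contraction argument cannot go past $z_0$.
Indeed, put $r=d-2$, and suppose that each clause has $r+1$ sites, each site lies in $r+1$ clauses, and each $X_u$ is all zeros or all ones, with odds $z$ to $1$.
On a tree, the recursion becomes
\[
m\mapsto\Big(1+z\Big(\frac{rm}{1+rm}\Big)^r\Big)^{-1},
\]
and at $z=z_0$ its fixed point $m=(r-1)/(2r)$ has derivative $-1$.

Second, our hard records contain very fast bursts of infections, and their cycles lie in the exceptional set that the definition of a locally tree-like graph permits.
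We do not know whether Theorem~\ref{thm.mle} holds on graphs of logarithmic girth.
Nor do we know whether the likelihood of a typical outbreak can be approximated efficiently on every bounded-degree graph.
By Theorem~\ref{thm.threshold}, unless $\mathrm{NP}=\mathrm{RP}$, such a guarantee beyond the threshold would have to use the randomness of the data.

\begin{thebibliography}{99}

\bibitem{BN}
F.~Ball, P.~Neal,
Fast likelihood calculations for emerging epidemics,
Stat.\ Inference Stoch.\ Process.\ 28 (2025) 5.

\bibitem{BK}
P.~Berman, M.~Karpinski,
On some tighter inapproximability results,
ICALP 1999, 200--209.

\bibitem{BAXV}
F.~Bu, A.~E.~Aiello, J.~Xu, A.~Volfovsky,
Likelihood-based inference for partially observed epidemics on dynamic networks,
J.\ Amer.\ Statist.\ Assoc.\ 117 (2022) 510--526.

\bibitem{CM}
C.~Clum, D.~G.~Mixon,
Parameter estimation in the SIR model from early infections,
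arXiv:2008.04286.

\bibitem{GSV}
A.~Galanis, D.~\v{S}tefankovi\v{c}, E.~Vigoda,
Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models,
Combin.\ Probab.\ Comput.\ 25 (2016) 500--559.

\bibitem{GBS}
M.~Gomez-Rodriguez, D.~Balduzzi, B.~Sch\"olkopf,
Uncovering the temporal dynamics of diffusion networks,
ICML 2011.

\bibitem{JS}
M.~Jerrum, A.~Sinclair,
Approximating the permanent,
SIAM J.\ Comput.\ 18 (1989) 1149--1178.

\bibitem{KM}
W.~O.~Kermack, A.~G.~McKendrick,
A contribution to the mathematical theory of epidemics,
Proc.\ R.\ Soc.\ Lond.\ A 115 (1927) 700--721.

\bibitem{LLY}
L.~Li, P.~Lu, Y.~Yin,
Correlation decay up to uniqueness in spin systems,
SODA 2013; arXiv:1111.7064.

\bibitem{LL}
J.~Liu, P.~Lu,
FPTAS for counting monotone CNF,
SODA 2015.

\bibitem{Mar}
G.~A.~Margulis,
Explicit constructions of graphs without short cycles and low density codes,
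Combinatorica 2 (1982) 71--78.

\bibitem{MAV}
R.~Mishra, A.~Adiga, A.~Vullikanti,
Reconstructing network outbreaks under group surveillance,
arXiv:2602.11419.

\bibitem{OR}
P.~D.~O'Neill, G.~O.~Roberts,
Bayesian inference for partially observed stochastic epidemics,
J.\ R.\ Stat.\ Soc.\ A 162 (1999) 121--129.

\bibitem{Ros}
D.~J.~Rosenkrantz, A.~Vullikanti, S.~S.~Ravi, R.~E.~Stearns, S.~Levin, H.~V.~Poor, M.~V.~Marathe,
Fundamental limitations on efficiently forecasting certain epidemic measures in network models,
Proc.\ Natl.\ Acad.\ Sci.\ USA 119 (2022) e2109228119.

\bibitem{SD}
M.~Shapiro, E.~Delgado-Eckert,
Finding the probability of infection in an SIR network is NP-hard,
Math.\ Biosci.\ 240 (2012) 77--84.

\bibitem{SS}
A.~Sly, N.~Sun,
The computational hardness of counting in two-spin models on $d$-regular graphs,
FOCS 2012; arXiv:1203.2602.

\bibitem{Wei}
D.~Weitz,
Counting independent sets up to the tree threshold,
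STOC 2006, 140--149.

\end{thebibliography}

\end{document}
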